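\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xt}{\tilde x}
\newcommand{\yt}{\tilde y}
\newcommand{\gtl}{\tilde g}

\title{A Short Proof of the Instability of Accelerated Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{AK21} that Nesterov's accelerated gradient method is exponentially unstable on smooth convex objectives. The original argument builds a sequence of objectives and estimates how far apart two runs drift on each of them. We prescribe the difference between the runs, solve the update rule for the gradients, and obtain the objective by a single linear interpolation. The proof is elementary and self-contained. It recovers the lower bounds for both initialization stability and uniform stability, in one dimension, for the full range of step sizes and with no loss in the constants.
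\end{abstract}

\section{Introduction}

An algorithm is stable if a small change in its input has a small effect on its output. In learning theory, stability under the replacement of one training example implies generalization \citep{BE02}, which has motivated a close study of the stability of gradient methods. On a smooth convex objective, a gradient step of moderate size never increases the distance between two points. Consequently, the uniform stability of gradient descent grows at most linearly with the number of steps \citep{HRS16}.

Momentum changes this picture. For Nesterov's accelerated gradient method (NAG; \citealp{N83}), \citet{CJY18} proved a bound of $O(T^2/n)$ for $T$ steps on $n$ examples with quadratic losses, and conjectured that it extends to all smooth convex losses. \citet{AK21} refuted the conjecture by showing that NAG can amplify a perturbation exponentially, even on the real line.

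Their mechanism is easy to picture, but its verification takes six lemmas and an appendix of supporting claims. Much of this effort comes from a circularity: the objective is placed according to the iterates, and the iterates depend on the objective. The purpose of this paper is to give a proof in which the circularity does not arise.

\subsection{Our Results}

We reprove both main results of \citet{AK21}. For any step size $\eta\le 1/\beta$, Theorem~\ref{thm:init} gives a convex, $\beta$-smooth, $G$-Lipschitz function with a minimizer on which an initial error $\epsilon$ grows as $e^{\Omega(\eta\beta t)}\epsilon$, along a periodic sequence of times, until it reaches $G/(3\beta)$. Theorem~\ref{thm:unif} is the corresponding statement for uniform stability.

The proof of Theorem~\ref{thm:init} consists of three short lemmas and uses no outside result. Table~\ref{tbl} shows what takes the place of each part of the original argument. The proof also uses only crude bounds on the momentum coefficients, so it covers other schedules as well (Appendix~\ref{app}).

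\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.17\linewidth}p{0.42\linewidth}p{0.31\linewidth}}
\hline
\textsc{Task} & \citet{AK21} & \textsc{This paper}\\ \hline
Objective & recursive sequence of functions, with a lemma that their runs are consistent & one interpolation\\
Growth & coupled induction on position and momentum differences & holds by definition; feasibility follows by averaging\\
Stopping & implicit stopping index, estimated afterwards & explicit number of rounds\\
Minimizer & modified function, with a second comparison of runs & one more interpolation node\\
Momentum & two estimates on sums of products of $\gamma_t$ & $1-3/t\le\gamma_t\le1$\\ \hline
\end{tabular}
\caption{The ingredients of the two proofs of Theorem~\ref{thm:init}.}
\label{tbl}
\end{table}

\subsection{Overview of Main Ideas and Techniques}

Take $G=\beta=1$. We choose the gap between the two runs first, the gradients second, and the function last.

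\paragraph{Prescribing the gap:}
We require the gap to be multiplied by exactly $-3$ every $L\approx10/\eta$ steps. The two runs receive equal gradients except at one step per period, which we call a \emph{turn}. To get from $d$ to $-3d$ in $L$ steps, the gap needs an average speed of $4|d|/L$. Late in the run the damping is weak, so it leaves the turn with speed at most $8|d|/L$, having arrived with speed at most $2|d|/L$. The turn must therefore change its velocity by at most $10|d|/L\le\eta|d|$. A $1$-smooth convex function can supply this much in a single step.

\paragraph{Why one function fits all the gradients:}
On the line, a convex $1$-smooth function is one whose derivative has slopes in $[0,1]$. We choose gradients that start at $-1$ and rise at each turn by the required amount. These amounts are dominated by a geometric series, so the gradients stay below $-1/2$ through the last turn. Both runs then move to the right in steps longer than the gap between them. The points queried at a turn are thus separated from all other queries, and joining the prescribed values by line segments gives the derivative we need.

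\subsection{Discussion and Additional Related Work}

The closest work is that of \citet{AK21}, whose proof is the only earlier one we know. The mechanism of instability is theirs: a slope with short curved pieces, met once every $\lceil10/(\eta\beta)\rceil$ steps, which make the two runs overtake each other. So are the use of the runs' speed to keep these pieces apart, the final plateau, and the reduction in Section~\ref{sec:unif}. Our contribution is to fix the gap in advance and to derive everything else from it.

Recovering a function from prescribed first-order data is an established technique. It underlies the performance estimation framework of \citet{THG17}, and \citet{GTD23} construct functions on which the heavy ball method follows a prescribed cycle. In one dimension, \citet{Y26} pass from a gradient sequence to an accelerated orbit and then to a smooth convex loss, in order to study convergence rates; they credit a continuous-time precedent to Siegel and Wojtowytsch. We apply this point of view to a pair of runs.

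In other directions, \citet{AK22} use regularization to obtain uniformly stable accelerated methods, \citet{LWY26} bound the on-average stability of stochastic momentum methods, and \citet{V26} prove exponential sensitivity to initialization for mirror descent. We do not address the question, raised by \citet{AK21}, of the optimal exponent when $\eta\ll1/\beta$.

\section{Preliminaries}

All functions below are differentiable functions on $\R$. Such a function $f$ is convex if $f'$ is nondecreasing, $\beta$-smooth if $f'$ is $\beta$-Lipschitz, and $G$-Lipschitz if $|f'|\le G$.

\subsection{Nesterov Accelerated Gradient Method}

Fix a step size $\eta>0$ and let $\gamma_t=\frac{t-1}{t+2}$ for $t\ge1$. We use only that
\begin{equation}\label{eq:gamma}
\gamma_1=0,\qquad \max\{0,\,1-3/t\}\le\gamma_t\le1 .
\end{equation}
Given numbers $g_0,g_1,\ldots$, the \emph{run driven by $g$} from $x_0=y_0$ is
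\begin{equation}\label{eq:run}
x_t=y_{t-1}-\eta g_{t-1},\qquad y_t=x_t+\gamma_t(x_t-x_{t-1})\qquad(t\ge1).
\end{equation}
NAG on $f$ is the run in which $g_t=f'(y_t)$ for all $t$. In any run, the momentum $m_t=y_t-x_t$ satisfies $m_0=0$ and
\begin{equation}\label{eq:mom}
m_t=\gamma_t(m_{t-1}-\eta g_{t-1}),\qquad y_t-y_{t-1}=m_t-\eta g_{t-1}.
\end{equation}

If $F$ is convex, $1$-smooth and $1$-Lipschitz, then $f(x)=\frac{G^2}{\beta}F(\beta x/G)$ is convex, $\beta$-smooth and $G$-Lipschitz. Multiplying a run of NAG on $F$ with step size $\eta\beta$ by $G/\beta$ gives a run on $f$ with step size $\eta$. It therefore suffices to prove both theorems for $G=\beta=1$ and $0<\eta\le1$.

\subsection{Algorithmic Stability}

\paragraph{Uniform stability.}
Let $\ell(w;z)$ be a loss function on $\R\times\mathcal Z$. For $S=(z_1,\ldots,z_n)\in\mathcal Z^n$, let $x_T(S)$ be the $T$th iterate of NAG, started at $0$, on the empirical risk $R_S=\frac1n\sum_i\ell(\cdot\,;z_i)$. The uniform stability $\delta^{\rm unif}_T(n)$ is the supremum of $|\ell(x_T(S);z)-\ell(x_T(S');z)|$ over all $z\in\mathcal Z$ and all $S,S'$ that differ in at most one entry.

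\paragraph{Initialization stability.}
For a fixed objective, $\delta^{\rm init}_t(x_0,\epsilon)$ is the supremum of $|\xt_t-x_t|$ over all $\xt_0$ with $|\xt_0-x_0|\le\epsilon$, where $x_t$ and $\xt_t$ are the iterates of NAG from $x_0$ and $\xt_0$.

\section{Initialization Stability of NAG}

We begin with the main theorem.

\begin{theorem}\label{thm:init}
Fix $\epsilon,G,\beta>0$ and $0<\eta\le1/\beta$, and put $L=\lceil10/(\eta\beta)\rceil$. There is a convex, $\beta$-smooth, $G$-Lipschitz function $f:\R\to\R$ with a minimizer, on which the runs of NAG from $x_0=0$ and $\xt_0=\epsilon$ satisfy
\[
\delta^{\rm init}_t(0,\epsilon)\ \ge\ |\xt_t-x_t|\ \ge\ \min\Bigl\{\frac{G}{3\beta},\ \frac{3^{\eta\beta t/11}}{27}\,\epsilon\Bigr\}
\qquad\text{for } t=3L,4L,5L,\ldots
\]
Moreover, $|\xt_t-x_t|\ge\frac{G}{3\beta}$ for every $t\ge L\bigl(\ln\frac{G}{\beta\epsilon}+3\bigr)$.
\end{theorem}

The times and the exponent are those of \citet{AK21}. Their prefactor is $\frac45\cdot\frac1{27}$, and their second assertion requires $t>L(\ln\frac{3G}{2\beta\epsilon}+3)$, so Theorem~\ref{thm:init} contains their statement.

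\paragraph{Construction.}
Let $G=\beta=1$. If $\epsilon\ge1/3$ then $f=0$ proves the theorem, so assume $\epsilon<1/3$. Let $M\ge1$ be the integer with
\[
\tfrac13\le3^M\epsilon<1 .
\]
Write $n_k=(k+3)L$. The times $n_0,\ldots,n_{M-1}$ are the \emph{turns}, and $N=n_{M-1}$ is the last of them.

\begin{enumerate}
\item[(i)] \emph{The gap.} Put $v_0=\gamma_0=0$ and $d_t=\epsilon+v_1+\dots+v_t$, where the increments are defined as follows. If $t$ is not a turn, then $v_{t+1}=\gamma_tv_t$. If $t$ is a turn, then $v_{t+1}$ is chosen so that $d_{t+L}=-3d_t$. This is possible because $v_{t+1}+\dots+v_{t+L}$ is a fixed positive multiple of $v_{t+1}$. Thus
\begin{equation}\label{eq:gap}
d_{n_k}=(-3)^k\epsilon\qquad(0\le k\le M).
\end{equation}
The intended differences between the query points and between the gradients are
\[
e_t=d_t+\gamma_tv_t\qquad\text{and}\qquad a_t=(\gamma_tv_t-v_{t+1})/\eta .
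\]
Note that $a_t=0$ unless $t$ is a turn.

\item[(ii)] \emph{The gradients.} Let $b_t=-1+\sum_{s<t}|a_s|$. For $t\le N$ set
\[
g_t=b_t+\max\{-a_t,0\},\qquad \gtl_t=b_t+\max\{a_t,0\},
\]
and for $t>N$ set $g_t=\gtl_t=0$. Let $(x_t,y_t)$ be the run driven by $g$ from $0$, and let $(\xt_t,\yt_t)$ be the run driven by $\gtl$ from $\epsilon$.

\item[(iii)] \emph{The function.} For each turn $s$, let $p_s=\min\{y_s,\yt_s\}$ and $q_s=\max\{y_s,\yt_s\}$. Let $\varphi$ interpolate linearly between the nodes
\[
(p_s,\,b_s)\ \text{ and }\ (q_s,\,b_{s+1})\ \text{ for each turn $s$},\qquad\text{followed by }(q_N+1,\,0),
\]
and be constant beyond the first and last nodes. Set $f(x)=\int_0^x\varphi(u)\,du$.
\end{enumerate}

\paragraph{Analysis.}
The first lemma shows that the gradient difference demanded at a turn has the sign required by convexity and a size permitted by smoothness.

\begin{lemma}\label{lem:gap}
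At every turn $s$ we have $0\le a_s/d_s\le1\le e_s/d_s$ and $|e_s|<1$. Also, $-1\le b_t\le-\frac12$ for all $t$.
\end{lemma}

\begin{proof}
Let $s$ be a turn. The increments $v_{s+1},\ldots,v_{s+L}$ have a common sign and sum to $-4d_s$. By \eqref{eq:gamma}, $1-1/L\le\gamma_t\le1$ for $t\ge3L$. Hence, for $0\le j<L$,
\[
|v_{s+1+j}|\ge(1-1/L)^j|v_{s+1}|\ge(1-j/L)|v_{s+1}|
\qquad\text{and}\qquad
|v_{s+1+j}|\ge|v_{s+L}| .
\]
Summing over $j$ gives $4|d_s|\ge\frac L2|v_{s+1}|$ and $4|d_s|\ge L|v_{s+L}|$. As $d_{s+L}=-3d_s$, it follows that
\[
0\le-\frac{v_{s+1}}{d_s}\le\frac8L
\qquad\text{and}\qquad
0\le\frac{v_{s+L}}{d_{s+L}}\le\frac2L .
\]
The second bound, applied to the preceding turn, gives $0\le v_s/d_s\le2/L$. This also holds at the first turn, where $v_s=0$. Therefore
\[
0\le\frac{a_s}{d_s}\le\frac{2+8}{\eta L}\le1\le\frac{e_s}{d_s}\le1+\frac2L\le2 .
\]
The remaining claims follow because, by \eqref{eq:gap}, the sum of $|d_s|$ over all turns is $(3^M-1)\epsilon/2<\frac12$.
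\end{proof}

Next we check that the runs have the prescribed gap and move quickly.

\begin{lemma}\label{lem:runs}
For all $t$ we have $\xt_t-x_t=d_t$ and $\yt_t-y_t=e_t$. The sequence $y_t$ is nondecreasing, and $y_t-y_{t-1}\ge2$ for $n_0\le t\le N+1$. The same holds for $\yt_t$.
\end{lemma}

\begin{proof}
By definition $d_0=e_0=\epsilon$, $d_t=e_{t-1}-\eta a_{t-1}$ and $e_t=d_t+\gamma_t(d_t-d_{t-1})$. So $(d_t,e_t)$ is the run driven by $a=\gtl-g$ from $\epsilon$, and the first claim follows from the linearity of \eqref{eq:run}.

By Lemma~\ref{lem:gap}, $g_t\le b_{t+1}\le-\frac12$ for $t\le N$, and $g_t=0$ afterwards. Thus \eqref{eq:mom} gives $y_t-y_{t-1}\ge m_t\ge0$ for all $t\ge1$. For $t\le N+1$ we have $m_t\ge\eta(t-3)/8$. Indeed, this holds at $t=0$, and inductively
\[
m_t\ge\gamma_t\Bigl(\frac{\eta(t-4)}8+\frac\eta2\Bigr)=\gamma_t\,\frac{\eta t}8\ge\frac{\eta(t-3)}8 .
\]
For $t\ge n_0\ge30/\eta$ this bound is at least $27/8>2$. The argument for $\yt_t$ is identical.
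\end{proof}

It remains to see that $f$ produces the gradients we chose.

\begin{lemma}\label{lem:f}
The function $f$ is well defined, convex, $1$-smooth and $1$-Lipschitz, and it has a minimizer. For all $t$ we have $f'(y_t)=g_t$ and $f'(\yt_t)=\gtl_t$.
\end{lemma}

\begin{proof}
Let $s$ be a turn. By Lemmas~\ref{lem:gap} and~\ref{lem:runs}, $0<q_s-p_s=|e_s|<1$, and
\begin{equation}\label{eq:sep}
y_t,\yt_t\le q_s-2<p_s\quad\text{for }t<s,
\qquad\qquad
y_t,\yt_t\ge p_s+2>q_s+1\quad\text{for }t>s .
\end{equation}
In particular the nodes, listed in order of time, have strictly increasing abscissae, so $\varphi$ is well defined. Its slope is $|a_s|/|e_s|$ on $[p_s,q_s]$, zero between consecutive such intervals, and $-b_{N+1}$ on $[q_N,q_N+1]$. By Lemma~\ref{lem:gap}, all these slopes lie in $[0,1]$. So $f'=\varphi$ is $1$-Lipschitz, rises monotonically from $-1$ to $0$, and vanishes at $q_N+1$. This proves the first assertion.

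For the second, there are three cases.
\begin{itemize}
\item If $t$ is a turn and $e_t>0$, then $a_t\ge0$, so $(y_t,g_t)=(p_t,b_t)$ and $(\yt_t,\gtl_t)=(q_t,b_{t+1})$ are nodes. If $e_t<0$, then $a_t\le0$, and the same holds with the two runs exchanged.
\item If $t<N$ is not a turn, then by \eqref{eq:sep} both $y_t$ and $\yt_t$ lie to the right of $[p_s,q_s]$ for every turn $s<t$, and to its left for every turn $s>t$. There $\varphi$ equals $b_t=g_t=\gtl_t$.
\item If $t>N$, then by \eqref{eq:sep} both points exceed $q_N+1$, where $\varphi=0=g_t=\gtl_t$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
By Lemma~\ref{lem:f}, the function $f$ has the required properties, and our two runs are the runs of NAG on $f$. By Lemma~\ref{lem:runs}, their gap is $d_t$. For $t=n_k$ with $k\le M$, equation \eqref{eq:gap} and the bound $L\le11/\eta$ give
\[
|d_t|=3^{t/L-3}\epsilon\ge3^{\eta t/11}\epsilon/27 .
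\]
After the last turn the increments never change sign, and they point in the direction of $d_{n_M}$. Hence $|d_t|\ge3^M\epsilon\ge\frac13$ for all $t\ge n_M$. This covers the times $n_k$ with $k>M$. It also gives the final assertion, since $M<\log_3(1/\epsilon)<\ln(1/\epsilon)$.
\end{proof}

\section{Uniform Stability of NAG}\label{sec:unif}

The second theorem follows by the reduction of \citet{AK21}, in which one training example shifts the first iterate and has no effect afterwards. We include the argument in full.

\begin{theorem}\label{thm:unif}
Fix $G,\beta>0$, $0<\eta\le1/\beta$ and $n\ge4$, and put $L'=\bigl\lceil\frac{10}{\eta\beta}\frac n{n-3}\bigr\rceil$. There is a loss $\ell$, with each $\ell(\cdot\,;z)$ convex, $\beta$-smooth and $G$-Lipschitz, for which NAG with step size $\eta$ satisfies
\[
\delta^{\rm unif}_T(n)\ \ge\ \min\Bigl\{\frac{G^2}{3\beta},\ \frac{3^{\eta\beta T/44}}{108}\cdot\frac{\beta\eta^2G^2}{n}\Bigr\}
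\qquad\text{for } T=3L',4L',5L',\ldots
\]
Moreover, $\delta^{\rm unif}_T(n)\ge\frac{G^2}{3\beta}$ for every $T\ge\bigl\lceil\frac{40}{\eta\beta}\bigr\rceil\bigl(\ln\frac{4n}{\eta^2\beta^2}+3\bigr)$.
\end{theorem}

In the original statement the logarithm is $\ln\frac{6G}{\beta\epsilon}$, where $\epsilon\le\beta\eta^2G/n$ is the shift used in the reduction. That range of $T$ is contained in the one above.

\paragraph{Construction.}
Let $G=\beta=1$, and set $\eta'=\frac{n-3}n\eta$ and $\epsilon=\eta\eta'/n$. Then
\begin{equation}\label{eq:par}
\frac\eta4\le\eta'\le1,\qquad \frac{\eta^2}{4n}\le\epsilon<\frac13 .
\end{equation}
Take $f$ and the runs $(x_t,y_t)$, $(\xt_t,\yt_t)$ from the previous section, with step size $\eta'$ and perturbation $\epsilon$. Let $h$ be a function with $h'(w)=-\min\{1,\max\{\eta'-w,0\}\}$. On $\mathcal Z=\{1,2,3,4\}$ define
\[
\ell(w;1)=0,\qquad\ell(w;2)=h(w),\qquad\ell(w;3)=w,\qquad\ell(w;4)=f(w).
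\]
Each of these is convex, $1$-smooth and $1$-Lipschitz. For the samples $S=(1,1,1,4,\ldots,4)$ and $S'=(2,1,1,4,\ldots,4)$ of size $n$,
\[
\eta R_S=\eta'f,\qquad \eta R_{S'}=\eta'f+\tfrac\eta n\,h .
\]

\paragraph{Analysis.}
The two samples reproduce the two runs.

\begin{lemma}\label{lem:red}
For all $T\ge1$ we have $x_T(S)=x_T$ and $x_T(S')=\xt_T$.
\end{lemma}

\begin{proof}
The first identity is immediate from $\eta R_S=\eta'f$. For the second, Lemma~\ref{lem:f} at $t=0$ gives $f'(0)=f'(\epsilon)=-1$, while $h'(0)=-\eta'$. So the first step on $R_{S'}$ leads to $\eta'+\epsilon=\xt_1$. Since $\gamma_1=0$, the state after this step is $(\xt_1,\yt_1)$. For $t\ge1$, Lemma~\ref{lem:runs} gives $\yt_t\ge\yt_1>\eta'$, and so $h'(\yt_t)=0$. By induction, all later steps agree as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Testing on $z=3$ and using Lemma~\ref{lem:red}, we get $\delta^{\rm unif}_T(n)\ge|\xt_T-x_T|$. Now apply Theorem~\ref{thm:init} with step size $\eta'$, for which the period is $\lceil10/\eta'\rceil=L'$. Both assertions follow, since \eqref{eq:par} gives
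\[
\frac{3^{\eta'T/11}}{27}\,\epsilon\ge\frac{3^{\eta T/44}}{108}\cdot\frac{\eta^2}n
\qquad\text{and}\qquad
L'\Bigl(\ln\frac1\epsilon+3\Bigr)\le\Bigl\lceil\frac{40}\eta\Bigr\rceil\Bigl(\ln\frac{4n}{\eta^2}+3\Bigr).\qedhere
\]
\end{proof}

\appendix

\section{Other Variants of NAG}\label{app}

Theorems~\ref{thm:init} and~\ref{thm:unif} hold, with the same proofs, for every momentum schedule that satisfies \eqref{eq:gamma}. One example is the classical choice $\gamma_t=(\theta_t-1)/\theta_{t+1}$, where $\theta_1=1$ and $\theta_{t+1}=\frac12\bigl(1+\sqrt{1+4\theta_t^2}\bigr)$. Here $\frac12\le\theta_{t+1}-\theta_t\le\frac12+\frac1{8\theta_t}$, so $\theta_t\ge(t+1)/2$. It follows that $\gamma_1=0$, that $0\le\gamma_t\le1$, and that
\[
1-\gamma_t=\frac{1+\theta_{t+1}-\theta_t}{\theta_{t+1}}\le\frac{3+\frac1{2(t+1)}}{t+2}\le\frac3t .
\]

\end{document}
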